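# The cost of an oversized $\ell_1$ ball: worst-case rate of the Frank-Wolfe algorithm past the coherence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe algorithm, started at $0$ and run with exact line search, can reconstruct an $m$-sparse signal $y=\Phi x^*$ inside an $\ell_1$ ball of radius $\beta>B=\|x^*\|_1$. It is known to converge exponentially when the coherence $\mu$ of the dictionary satisfies $m<\frac12(\mu^{-1}+1)$. We determine its worst case, over dictionaries of unrestricted size, on the other side of this threshold. For every dictionary, the squared residual after $k$ iterations is at most $(1+o(1))(\beta+B)^2(1-\|y\|^2/\beta^2)/(4k)$. It is also at most an absolute constant times $\min\{\beta^2/k,\ \|y\|^{2-2\alpha}(B^2/k)^{\alpha}\}$, where $\alpha=0.365\ldots$ For all $m\ge2$ with $m>\frac12(\mu^{-1}+1)$ and all $\beta>B$, both bounds are sharp on $m$-sparse signals with $\|y\|^2=B^2/(2m-1)$: the first with its exact constant, the second up to an absolute factor for all $k\ge m$.

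## I. Introduction

### A. Sparse reconstruction in an oversized ball

A dictionary is a matrix $\Phi=[\varphi_1\cdots\varphi_n]\in\mathbb R^{d\times n}$ whose columns, the atoms, have Euclidean norm $\|\varphi_i\|=1$. Its coherence is $\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$. Let $y=\Phi x^*\neq0$, where $x^*$ has at most $m$ nonzero entries. Cherfaoui, Emiya, Ralaivola and Anthoine [1] reconstruct $y$ by applying the Frank-Wolfe algorithm [2] to

$$\min_x\ \tfrac12\|y-\Phi x\|^2\quad\text{s.t.}\quad\|x\|_1\le\beta. \tag{1}$$

They assume that the coherence $\mu$ satisfies $m<\frac12(\mu^{-1}+1)$. The algorithm then selects only atoms of the support. If $\beta>\|x^*\|_1$, the residual eventually decays exponentially, at a rate that involves neither $d$ nor $n$.

In that analysis a large radius only helps. The rate improves with $\beta$, and for $\beta$ large enough it applies from the first iteration. The experiments of [1] also suggest that the sparsity condition might be relaxed, and its tightness is left open there.

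We show that the condition is tight for exponential bounds that do not depend on the size of the dictionary. Past the threshold, a large radius becomes costly in the worst case, and we compute this cost.

### B. Related work

The condition $m<\frac12(\mu^{-1}+1)$ comes from the analysis of Matching Pursuit (MP) [3] and Orthogonal Matching Pursuit (OMP) in [4], [5]. At the threshold, sparse representations need not be unique [6], and Temlyakov and Zheltov [7] give a signal on which OMP never selects an atom of the support. These results do not address the rate of Frank-Wolfe or the role of $\beta$.

For a fixed finite dictionary and $\beta>\|x^*\|_1$, Frank-Wolfe converges exponentially at a rate that depends on the dictionary [8], [9]. The standard bound valid for all dictionaries is $O(\beta^2/k)$ [10]. The lower bounds of Jaggi [10], Lan [11] and Garber [12] hold for whole classes of methods that add one vertex per iteration. No bound of that kind can be of order $\beta^2/k$ in our setting when $\beta\gg\|x^*\|_1$, because one such method achieves $4\|x^*\|_1^2/k$ (Proposition 1). The slow trajectories of Canon and Cullum [13] and of Halbey et al. [14] are specific to Frank-Wolfe, but their solution lies on the boundary of the feasible set.

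Locatello et al. [15] show that the Frank-Wolfe iterates approach those of MP as the feasible set is dilated. For MP, after [16] and [17], Sil'nichenko [18] bounded the squared residual by $O(k^{-\alpha})$ with $\alpha=0.365\ldots$ Klusowski and Siegel [21], building on [19] and [20], proved that no larger exponent is valid. Their signal is a combination of two nearly parallel atoms. Livshitz [22] states a lower bound slower than $1/k$ for a dictionary of large but finite cumulative coherence.

These papers are the closest to ours, and we take two ideas from them. One is to bound the inner product of two residuals from both sides. The other is to build the dictionary along a prescribed trajectory. To our knowledge, the sharp dependence of Frank-Wolfe on an oversized radius was not known, even with no constraint on the coherence.

### C. Main Results

Let $r_k$ be the residual after $k$ iterations of Frank-Wolfe, started at $0$ and run with exact line search. Let $\mathcal E_k(m,\mu,\beta)$ be the supremum of $\|r_k\|^2$ over all dictionaries of coherence at most $\mu$, of any size, and all $m$-sparse $x^*$ such that

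$$\|x^*\|_1=1,\qquad \|y\|^2=\frac1{2m-1}. \tag{2}$$

The first equality is a choice of scale. The second fixes $\|y\|^2$ at the order $1/m$ of a signal with $m$ equal coefficients on nearly orthogonal atoms.

**Featured Theorem 1.** *Let $m\ge2$, $m>\frac12(\mu^{-1}+1)$ and $\beta>1$. Then*

$$\lim_{k\to\infty}k\,\mathcal E_k(m,\mu,\beta)=\Big(\frac{\beta+1}{2}\Big)^2\Big(1-\frac{1}{(2m-1)\beta^2}\Big).$$

The worst case is thus governed by the arithmetic mean of the chosen radius and the true $\ell_1$ norm. The second result describes the worst case jointly in $k$, $m$ and $\beta$.

**Featured Theorem 2.** *There are absolute constants $c,C>0$ such that, under the same assumptions and for every $k\ge m$,*

$$c\,\min\Big\{\frac{\beta^2}{k},\frac1m\Big(\frac mk\Big)^{\alpha}\Big\}\le\mathcal E_k(m,\mu,\beta)\le C\,\min\Big\{\frac{\beta^2}{k},\frac1m\Big(\frac mk\Big)^{\alpha}\Big\}.$$

The upper bounds use neither coherence nor sparsity. So for signals normalized by (2), a coherence bound just above $1/(2m-1)$ gives no better worst case than having no coherence bound at all.

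### D. Organization of the Paper

Section II recalls the algorithm and its basic identities. Section III states the upper and lower bounds. Section IV draws consequences for three related algorithms. The longer proofs are in the appendices.

## II. The Frank-Wolfe Algorithm

### A. Frank-Wolfe for Problem (1)

Write $y_k=\Phi x_k$ and $r_k=y-y_k$, and let $e_i$ be the canonical basis vectors.

> **Algorithm 1.** Set $x_0=0$. For $k=0,1,\dots$:
>
> 1. choose $i_k\in\arg\max_i|\langle\varphi_i,r_k\rangle|$ and set $s_k=\operatorname{sign}(\langle\varphi_{i_k},r_k\rangle)\,\beta e_{i_k}$;
> 2. choose $\gamma_k\in[0,1]$ to minimize $\|r_k-\gamma\,\Phi(s_k-x_k)\|$;
> 3. set $x_{k+1}=x_k+\gamma_k(s_k-x_k)$.

Once the residual vanishes, all step sizes are taken to be $0$.

### B. Basic identities

Throughout, $B=\|x^*\|_1<\beta$ and

$$t_k=\|r_k\|^2,\quad q_k=\max_i|\langle\varphi_i,r_k\rangle|,\quad d_k=\Phi(s_k-x_k),\quad D_k=\|d_k\|^2,\quad g_k=\langle r_k,d_k\rangle .$$

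The gap $g_k$ is the maximum of $\langle r_k,\Phi x-y_k\rangle$ over $\|x\|_1\le\beta$. Since $\langle r_k,y\rangle\le Bq_k$,

$$g_k=\beta q_k-\langle r_k,y\rangle+t_k\ \ge\ (\beta-B)q_k+t_k. \tag{3}$$

In particular, $\gamma_k\ne0$ when $t_k>0$. Lemma 1 of [1] states that $\gamma_k=g_k/D_k$ whenever $\gamma_k\ne0$ and $\|y\|<\beta$. Here $\|y\|\le B<\beta$, so as long as $t_k>0$,

$$\gamma_k=\frac{g_k}{D_k},\qquad \langle r_{k+1},d_k\rangle=0,\qquad t_k-t_{k+1}=\gamma_kg_k=\frac{g_k^2}{D_k},\qquad D_k\le4\beta^2. \tag{4}$$

## III. Results: exact constant and uniform rate

### A. The exact constant

**Theorem 1.** *For every dictionary, every $y=\Phi x^*$, every $\beta>B$ and every $k\ge1$, Algorithm 1 satisfies $k\|r_k\|^2\le(\beta+B)^2$ and*

$$k\|r_k\|^2\le\Big(\frac{\beta+B}2\Big)^2\Big(1-\frac{\|y\|^2}{\beta^2}\Big)+\frac{16\|y\|(\beta+B)}{\sqrt k}.$$

*Proof.* We may assume $t_k>0$. We have $t_j=\langle r_j,\Phi(x^*-x_j)\rangle\le(B+\beta)q_j$, so (3) gives

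$$g_j\ge\rho\,t_j,\qquad \rho=\frac{2\beta}{\beta+B}>1. \tag{5}$$

By (4), $1/t_{j+1}-1/t_j\ge\rho^2/(4\beta^2)=(\beta+B)^{-2}$. This proves the first bound.

Put $E_j=2\langle r_j,y_j\rangle$. Then $E_0=0$, and $|E_j|\le4\|y\|\sqrt{t_j}$ because $\|y_j\|\le2\|y\|$. By (4), $E_{j+1}-E_j=-2\gamma_j\langle d_j,y_j\rangle$. Expanding $\|y_j+d_j\|^2=\beta^2$ and multiplying by $\gamma_j$ gives

$$g_j=\gamma_j(\beta^2-\|y_j\|^2)+E_{j+1}-E_j .$$

Divide by $t_j$ and sum over $j<k$. By (5), the left side is at least $\rho k$.

Let $W=\beta^2-\|y\|^2$. We have $\beta^2-\|y_j\|^2\le W+2\|y\|\sqrt{t_j}$ and $\gamma_j\le(t_j-t_{j+1})/(\rho t_j)$. Hence

$$\sum_{j<k}\frac{\gamma_j(\beta^2-\|y_j\|^2)}{t_j}\le\frac1\rho\int_{t_k}^\infty\frac{W+2\|y\|\sqrt t}{t^2}\,dt\le\frac W{\rho t_k}+\frac{4\|y\|}{\sqrt{t_k}} .$$

For the other sum we use $\sqrt{t_j}\,(t_j^{-1}-t_{j-1}^{-1})\le2(t_j^{-1/2}-t_{j-1}^{-1/2})$ and sum by parts:

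$$\sum_{j<k}\frac{E_{j+1}-E_j}{t_j}=\frac{E_k}{t_{k-1}}-\sum_{j=1}^{k-1}E_j\Big(\frac1{t_j}-\frac1{t_{j-1}}\Big)\le\frac{12\|y\|}{\sqrt{t_k}} .$$

Thus $kt_k\le W/\rho^2+16\|y\|\sqrt{t_k}$. Inserting the first bound in the last term concludes the proof. ∎

Equality in (5) requires $\langle r_j,y_j\rangle=-\beta q_j$. The iterate must have spent its whole $\ell_1$ budget on atoms that now point against the residual as strongly as any atom can. We show that the algorithm can be led arbitrarily close to this state and kept there.

**Definition.** A *trap of length $N$* for $(m,\mu,\beta)$ is a pair $(\Phi,x^*)$ with the following properties.

- $\Phi$ is an invertible $(m+N)\times(m+N)$ dictionary of coherence at most $\mu$.
- $x^*$ is $m$-sparse and satisfies (2).
- At each iteration $k<N$ of Algorithm 1, the maximizer $i_k$ is unique, has not been selected before, and lies outside the support of $x^*$. Moreover $\langle r_k,y_k\rangle\le0$.

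In a trap, $x^*$ is the only representation of $y$, and tie-breaking plays no role in the first $N$ iterations.

**Theorem 2.** *Let $m\ge2$, $\mu>1/(2m-1)$, $\beta>1$ and $\varepsilon>0$. There is a $k_0$ such that, for every $N\ge k_0$, some trap of length $N$ satisfies*

$$k\|r_k\|^2\ge(1-\varepsilon)\Big(\frac{\beta+1}2\Big)^2\Big(1-\frac{\|y\|^2}{\beta^2}\Big)\qquad\text{for all }k_0\le k\le N.$$

Appendix A contains the proof. The condition $\mu>1/(2m-1)$ is the same as $m>\frac12(\mu^{-1}+1)$, so Theorems 1 and 2 give Featured Theorem 1.

*Remark 1.* Past the threshold, there is therefore no bound $\|r_k\|^2\le C(1-\theta)^k$ in which $C$ and $\theta>0$ depend only on $m$, $\mu$, $\beta$, $B$ and $\|y\|$. The traps are truncations of one countable dictionary in a Hilbert space. On that dictionary the lower bound holds for all $k\ge k_0$, and no atom of the support is ever selected.

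*Remark 2.* At $\beta=B$, the constant in Theorem 1 becomes $B^2-\|y\|^2$, the classical constant of Maurey, Jones and Barron [23], [24].

### B. The rate at every iteration

Let $p=1.152\ldots$ be the unique solution in $(1.15,1.16)$ of

$$(1+p)^{1/(2+p)}=1+\frac1{p(p+2)} .$$

This is Sil'nichenko's equation [18], [21], rearranged. Call $\lambda$ the common value of the two sides, and put $\nu=1/p$ and $\alpha=p/(p+2)=1/(1+2\nu)$. Direct substitution gives

$$\lambda^{p+2}=1+p,\qquad p(\lambda-1)+p\lambda^{-p-1}=1,\qquad\lambda>1.27. \tag{6}$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every dictionary, every $y=\Phi x^*\ne0$, every $\beta>B$ and every $k\ge1$,*

$$\|r_k\|^2\le C\min\Big\{\frac{\beta^2}k,\ \|y\|^2\Big(\frac{B^2}{k\|y\|^2}\Big)^{\alpha}\Big\}.$$

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $m\ge2$, $\mu>1/(2m-1)$, $\beta>1$ and $N\ge m$, some trap of length $N$ satisfies*

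$$\|r_k\|^2\ge c\,\min\Big\{\frac{\beta^2}k,\ \|y\|^2\Big(\frac mk\Big)^{\alpha}\Big\}\qquad\text{for all }m\le k\le N.$$

The proofs are in Appendices B and C. Together the two theorems give Featured Theorem 2.

*Remark 3.* The two terms meet at $k\asymp m\beta^{p+2}$, where $p+2=3.152\ldots$ Before that iteration, the worst case has the exponent of MP. After it, the full factor $\beta^2$ is paid. For small $\varepsilon$, the worst-case number of iterations needed to reach $\|r_k\|\le\varepsilon\|y\|$ under (2) is of order $m\min\{\beta^2\varepsilon^{-2},\varepsilon^{-2/\alpha}\}$, where $2/\alpha=5.47\ldots$

## IV. Consequences for related algorithms

One additional scalar line search removes the dependence on $\beta$. The device is that of Petrova's rescaled greedy algorithm [25].

**Proposition 1.** *Let $\beta>B$. After step 3 of Algorithm 1, replace $x_{k+1}$ by the point of the segment $[0,x_{k+1}]$ that has the smallest residual. Then $\|r_k\|^2\le4B^2/k$ for every dictionary and every $k\ge1$.*

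*Proof.* Optimality on the segment gives $\langle r_k,y_k\rangle\ge0$, so $t_k\le\langle r_k,y\rangle\le Bq_k$. By (3), $g_k\ge\beta t_k/B$. The admissible step $\gamma=t_k/(4\beta B)$ shows that

$$t_{k+1}\le t_k-2\gamma g_k+4\beta^2\gamma^2\le t_k-\frac{t_k^2}{4B^2}.$$

Hence $1/t_k$ grows by at least $1/(4B^2)$ per iteration. ∎

Away steps do not have this effect. The away-step variant [8], [26] keeps an active set, which here consists of the starting point $0$ and the selected vertices. It departs from Algorithm 1 only when some active point $v$ has $\langle r_k,y_k-\Phi v\rangle\ge g_k$.

**Corollary 1.** *The lower bounds of Theorems 2 and 4 also hold for this away-step variant.*

*Proof.* In a trap, $\langle r_k,y_k\rangle\le0$, and every active $v$ satisfies $|\langle r_k,\Phi v\rangle|<\beta q_k$. Thus $\langle r_k,y_k-\Phi v\rangle<\beta q_k\le g_k$, and no away step is taken. ∎

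Finally, the constant in Theorem 4 does not depend on $\beta$, so we can pass to MP. This gives the lower bound of [21] at the exponent $\alpha$ itself, where [21] obtains it for every larger exponent. Unlike theirs, our example may contain ties.

**Corollary 2.** *For every $m\ge2$ there are a countable dictionary of coherence $1/(2m-1)$ in a Hilbert space and an $m$-sparse signal $y\neq 0$ on which MP, with a suitable breaking of ties, satisfies $\|r_k\|^2\ge c\|y\|^2(m/k)^\alpha$ for all $k\ge m$.*

*Proof.* Take the countable dictionaries built for Theorem 4, in which the atom selected at iteration $k$ is called $\psi_k$. Let $\beta\to\infty$ and $\mu\downarrow1/(2m-1)$. Along a subsequence, all inner products between atoms converge, and the limits are the inner products of a family of unit vectors.

The residual $r_{k+1}$ is obtained from $r_k$ by removing its component along $\psi_k-y_k/\beta$, and $y_k$ is bounded. By induction, the limiting residuals satisfy $r_{k+1}=r_k-\langle r_k,\psi_k\rangle\psi_k$. The selection inequalities persist as non-strict inequalities, and the lower bound passes to the limit. ∎

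## V. Conclusion

For $m\ge2$, the sparsity condition of [1] marks where exponential bounds independent of the dictionary size end. Just past it, Frank-Wolfe attains its worst case over all dictionaries for signals normalized by (2). That worst case is asymptotically proportional to $(\beta+\|x^*\|_1)^2/k$, and for large radii it is preceded by a phase with the exponent of Matching Pursuit.

Our examples are adversarial, depend on $\beta$, and have a dimension that grows with the number of iterations. They are therefore compatible with the fast convergence that [1] observes on random dictionaries. The worst case in a fixed dimension is not determined here.

## Appendix A. Proof of Theorem 2

We first prescribe the inner products between all residuals, and then read off the atoms. The prescription consists of two functions of logarithmic time. The value $\Gamma(u,v)$ will be $\langle r,r'\rangle/\|r'\|^2$, for a residual $r$ at time $u$ and a later residual $r'$ at time $v$. The value $1+a(v)$ will be the ratio $g_k/t_k$ at time $v$.

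Fix $\beta>1$, $Z>0$, $0<\zeta\le1$ and $L\ge1$, and put $\kappa(u)=1+\zeta e^{-u}$. A *profile* is a pair of $C^1$ functions $\Gamma(u,v)\in(0,1]$ and $a(v)>0$, defined for $0\le u\le v\le Z$, that satisfy the following conditions.

**(P1)** $\Gamma(u,v)=1$ when $v-u\le\zeta e^{-u}$. Moreover $0\le\partial_1\Gamma\le L$, $-L\le\partial_2\Gamma\le0$, and $\partial_1\Gamma$ is $L$-Lipschitz in $v$.

**(P2)** The symmetric kernel equal to $e^{-v}\Gamma(u,v)$ for $u\le v$ is strictly positive definite on $[0,Z]$.

**(P3)** $-a\le a'\le0$ and $(\beta-1)\Gamma(0,v)<a(v)\le3(\beta-1)$.

**(P4)** $\Gamma(u,v)+\kappa(u)(1+a(u))\,\partial_1\Gamma(u,v)<a(v)+2\Gamma(0,v)$.

**(P5)** $\kappa(v)e^{u-v}\big[a(v)\Gamma(u,v)+(1+a(v))|\partial_2\Gamma(u,v)|\big]<a(u)$ wherever $\partial_2\Gamma(u,v)\ne0$.

Conditions (P3), (P4) and (P5) will prevent the selection of support atoms, past atoms and future atoms, respectively.

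**Lemma 1.** *Let $m\ge2$ and $h=1/(2m-1)<\mu$, and let a profile be given. Put*

$$\eta=\frac{\zeta h}{1000L}\Big(1-\frac1\beta\Big),\qquad z(t)=\min\{Z,\max\{0,\log(\eta/t)\}\}.$$

*There is a decreasing sequence $t_k\to0$ with $t_0=h$ such that, for every $N$, some trap of length $N$ has $\|r_k\|^2=t_k$ for all $k\le N$. The sequence satisfies*

$$t_{k+1}\ge\frac{t_k}2,\qquad t_k-t_{k+1}=\frac{g(t_k)^2}{D_k},\qquad D_k\ge0.16\beta^2,\qquad D_k\to\beta^2-h, \tag{7}$$

*where $0<g(t)\le3\beta t$ for all $t$, and $g(t)=(1+a(z(t)))\,t$ for $t\le\eta$.*

*Proof.* **Step 1: the residuals.** Let $K$ be the symmetric kernel on $(0,\infty)$ given by

$$K(t,\tau)=t\,\Gamma(z(\tau),z(t))\qquad(t\le\tau).$$

Put $\eta'=\eta e^{-Z}$ and $J=(\eta',\eta)$. By (P2), some Hilbert space $\mathcal H$ contains linearly independent vectors $r(t)$, $\eta'\le t\le\eta$, whose inner products are given by $K$. Extend this family in $\mathcal H\oplus L^2(0,\infty)$ by

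$$r(t)=r(\eta)+\mathbf 1_{(\eta,t)}\quad(t>\eta),\qquad r(t)=\frac t{\eta'}\big(r(\eta')-\mathbf 1_{(0,\eta')}\big)+\mathbf 1_{(0,t)}\quad(t<\eta').$$

Then $\langle r(t),r(\tau)\rangle=K(t,\tau)$ for all $t,\tau>0$. The family remains linearly independent, because each new vector is the only one with a jump at its own $t$.

Set $y=r(h)$. For $t\le h$, put

$$A(t)=\langle r(t),y\rangle=t\,\Gamma(0,z(t))\in(0,t].$$

**Step 2: the gap.** Let $\vartheta=\min\{1.1,\mu/h\}>1$. Define $G(t)=t\,a(z(t))$ for $t\le\eta$ and $G(t)=\vartheta(\beta-1)t$ for $t\ge3\eta$. Interpolate affinely on $[\eta,3\eta]$; by (P3), the slope there lies in $(0,1.15(\beta-1)]$.

It follows from (P3) that $G$ is strictly increasing, that $G(t)/t^2$ is nonincreasing, and that

$$(\beta-1)A(t)<G(t)\le3(\beta-1)t. \tag{8}$$

Put $g(t)=t+G(t)\le3\beta t$.

**Step 3: the atoms.** Start from $t_0=h$. Given $t_k$, write $r_k=r(t_k)$, $y_k=y-r_k$ and $g_k=g(t_k)$. We choose $t_{k+1}<t_k$ so that $K(t_{k+1},t_k)=t_{k+1}$ and so that

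$$\psi_k=\frac{y_k+d_k}{\beta},\qquad d_k=g_k\,\frac{r_k-r_{k+1}}{t_k-t_{k+1}}, \tag{9}$$

is a unit vector. Under the first requirement, $\|d_k\|^2=g_k^2/(t_k-t_{k+1})$, which tends to infinity as $t_{k+1}\uparrow t_k$. By continuity, it suffices to find an interval $[t',t_k)$ on which the first requirement holds, and such that the choice $t_{k+1}=t'$ gives $\|\psi_k\|<1$.

- *If $t_k\ge3\eta$,* take $t'=t_k/2$. On $[\eta,\infty)$ we have $K(t,\tau)=\min(t,\tau)$, so $d_k\perp y_k$ and $\|y_k\|^2=h-t_k$. At $t'$, since $g_k\le1.1\beta t_k$ and $h\le1/3$,
$$\|y_k+d_k\|^2\le h-t_k+2.42\beta^2t_k\le2.42h\beta^2<\beta^2.$$

- *If $t_k<3\eta$,* then $t_k<10^{-3}$, and we take $t'=t_k-60t_k^2$. We have
$$z(t')-z(t_k)\le120t_k\le360\eta\,e^{-z(t_k)}\le\zeta e^{-z(t_k)},$$
so (P1) gives the first requirement. Also $\|y_k\|^2\le h+t_k<0.36$, and at $t'$ we have $\|d_k\|\le3\beta/\sqrt{60}<0.4\beta$.

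In both cases $\|y_k\|\le0.6$, so $D_k=\|d_k\|^2$ lies in $[0.16\beta^2,4\beta^2]$. This proves the first three claims of (7). Since $g_k>t_k$, it also shows that $t_k\to0$.

For $t_k\le\eta'$ we have $\langle y_k,d_k\rangle=(\Gamma(0,Z)-1)g_k$, which tends to $0$. Expanding $\|y_k+d_k\|^2=\beta^2$ then gives $D_k\to\beta^2-h$.

Let $I_k=[t_{k+1},t_k]$. If $\tau\in I_k\cap J$, we are in the second case, and

$$(t_k/\tau)^2\le(1+240\tau)^2\le1+720\tau\le\kappa(z(\tau)).$$

Therefore

$$G(t_k)\le\kappa(z(\tau))\,G(\tau),\qquad g_k\le\kappa(z(\tau))\,g(\tau)\qquad(\tau\in I_k\cap J). \tag{10}$$

For the support, take a regular simplex $\xi_1,\dots,\xi_m$ centered at $0$ in a new orthogonal summand, with $\|\xi_i\|^2=1-h$. Put $\varphi_i=y+\xi_i$. These unit vectors have mutual inner products $h-(1-h)/(m-1)=-h$, and $y=\frac1m\sum_i\varphi_i$. So (2) holds.

**Step 4: selection.** We show that $\psi_l$ is the unique best atom for $r_l$. Put $V_k=\beta\psi_k-y$. By (9),

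$$\langle r(t),V_k\rangle=-K(t,t_k)+g_k\operatorname*{avg}_{\tau\in I_k}\partial_\tau K(t,\tau), \tag{11}$$

where avg denotes the mean over the interval, and

$$\partial_\tau K(t,\tau)=\begin{cases}-\dfrac t\tau\,\partial_1\Gamma(z(\tau),z(t))\,\mathbf 1_J(\tau),&\tau>t,\\[2mm] \Gamma(z(t),z(\tau))+|\partial_2\Gamma(z(t),z(\tau))|\,\mathbf 1_J(\tau),&\tau<t.\end{cases}$$

Fix $t=t_l$. We have $\beta\langle r_l,\psi_l\rangle=A(t)+G(t)$. By (8), this exceeds $\beta|\langle r_l,\varphi_i\rangle|=\beta A(t)$. Since $\beta\langle r_l,\psi_k\rangle=A(t)+\langle r_l,V_k\rangle$, it remains to prove

$$-G(t)-2A(t)<\langle r_l,V_k\rangle<G(t)\qquad(k\ne l). \tag{12}$$

*Past atoms, $k<l$.* Both terms of (11) are nonpositive, which gives the upper inequality. If $t>\eta$, then $\langle r_l,V_k\rangle=-t=-A(t)$ and the lower inequality holds.

If $t\le\eta$, put $u=z(\tau)$ and $v=z(t)$. We have $K(t,t_k)\le K(t,\tau)$ on $I_k$. So (10) and (P4) give

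$$-\frac{\langle r_l,V_k\rangle}t\le\operatorname*{avg}_{\tau\in I_k}\big[\Gamma(u,v)+\kappa(u)(1+a(u))\partial_1\Gamma(u,v)\big]<a(v)+2\Gamma(0,v)=\frac{G(t)+2A(t)}t .$$

*Future atoms, $k>l$.* By (11), $\langle r_l,V_k\rangle\ge-t_k>-t$. Moreover $t<G(t)+2A(t)$: this is clear for $t>\eta$, and it follows from (P4) with $u=v$ for $t\le\eta$. The lower inequality follows.

Now put $u=z(t)$ and $v=z(\tau)$. We have $K(t,t_k)\ge t_k\Gamma(u,v)$ on $I_k$, so

$$\langle r_l,V_k\rangle\le\operatorname*{avg}_{\tau\in I_k}\big[G(t_k)\Gamma(u,v)+g_k|\partial_2\Gamma(u,v)|\,\mathbf 1_J(\tau)\big].$$

Where its second term vanishes, the bracket is at most $G(t_k)<G(t)$. Elsewhere $\tau=\eta e^{-v}$, and by (10) and (P5) the bracket is less than $\eta e^{-u}a(u)=G(\min\{t,\eta\})\le G(t)$. This proves (12).

By (9), $r_{k+1}=r_k-\gamma_kd_k$ with $\gamma_k=(t_k-t_{k+1})/g_k\in(0,1)$, and $r_{k+1}\perp d_k$. This is the exact line search. By induction, Algorithm 1 selects $\psi_0,\psi_1,\dots$ and its residuals are the $r_k$. Also $\langle r_k,y_k\rangle=A(t_k)-t_k\le0$.

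**Step 5: coherence.** Step 4 with $l=0$ gives

$$|\langle\varphi_i,\psi_k\rangle|=|\langle y,\psi_k\rangle|\le g(h)/\beta\le\vartheta h .$$

For $k<l$ we have $\beta\langle\psi_k,\psi_l\rangle=\langle\psi_k,y\rangle+\langle\psi_k,V_l\rangle$. Let $P(t)=\langle r(t),\psi_k\rangle$ for $t\le t_{k+1}$. With $v=z(t)$, formula (11) gives

$$\frac{\beta P(t)}t=\Gamma(0,v)-\Gamma(z(t_k),v)-\operatorname*{avg}_{\tau\in I_k}\Big[\frac{g_k}\tau\,\partial_1\Gamma(z(\tau),v)\,\mathbf 1_J(\tau)\Big].$$

If $t_{k+1}\ge\eta$, then $P=0$, and so $\langle\psi_k,V_l\rangle=0$.

Otherwise $t_l<\eta$. Since $g_k/\tau\le6\beta$, condition (P1) shows that $P(t)/t$ is bounded by $7L$ in absolute value and is $8L$-Lipschitz in $\log t$. So $P$ is $15L$-Lipschitz, and (9) gives

$$|\langle\psi_k,V_l\rangle|\le7Lt_l+15Lg_l\le52L\beta\eta .$$

In both cases $|\langle\psi_k,\psi_l\rangle|\le\vartheta h/\beta+52L\eta\le\vartheta h\le\mu$.

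**Step 6: truncation.** Keep only $\varphi_1,\dots,\varphi_m,\psi_0,\dots,\psi_{N-1}$. The first $N$ iterations are unchanged. By (9), these atoms have the same span as $r_0,\dots,r_N,\xi_1,\dots,\xi_m$. That span has dimension $(N+1)+(m-1)$, so the atoms form an invertible matrix in an orthonormal basis of it. ∎

The next lemma is used to check (P2).

**Lemma 2.** *Let $\Gamma$ be $C^1$ on $\{u\le v\}\subset\mathbb R^2$, with $\Gamma(u,u)=1$ and $\partial_1\Gamma(u,u)=0$. Assume that $\partial_1\Gamma$ is bounded and uniformly Lipschitz in $v$. Let $H_\Gamma$ be the integral operator on $L^2(\mathbb R)$ with the symmetric kernel*

$$e^{-(v-u)/2}\,(\partial_2\partial_1\Gamma-\partial_1\Gamma)(u,v)\qquad(u\le v).$$

*If $I+H_\Gamma\ge cI$ for some $c>0$, then (P2) holds.*

*Proof.* The functions $f_u(z)=e^{-z/2}\mathbf 1_{z>u}$ are linearly independent, and $\langle f_u,f_v\rangle=e^{-v}$ for $u\le v$.

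The number $\langle f_u,H_\Gamma f_v\rangle$ is the integral over $(u,\infty)\times(v,\infty)$ of the symmetric function equal to $\partial_{v'}[e^{-v'}\partial_1\Gamma(u',v')]$ for $u'\le v'$. The integral converges absolutely. The quadrant $(v,\infty)^2$ contributes $0$, by symmetry and because $\partial_1\Gamma(u',u')=0$. The remaining strip contributes

$$-e^{-v}\int_u^v\partial_1\Gamma(u',v)\,du'=e^{-v}(\Gamma(u,v)-1).$$

Hence $e^{-v}\Gamma(u,v)=\langle f_u,(I+H_\Gamma)f_v\rangle$, which is a strictly positive definite kernel. ∎

*Proof of Theorem 2.* Fix $\sigma\in(1,2)$ with $\sigma^{-4}>1-\varepsilon$, and put $\omega=\sigma/(\beta+1)<1$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac12]$ and to $\omega$ on $[1,\infty)$. Define

$$\Gamma(u,v)=\chi\Big(\frac{v-u}Z\Big),\qquad a(v)=\sigma(\beta-1)\,\chi\Big(\frac vZ\Big),\qquad\zeta=L=1 .$$

We check that this is a profile when $Z$ is large.

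- All first and second derivatives are $O(1/Z)$, and $\chi\ge\omega$. This gives (P1) and (P3).
- By Young's inequality, $\|H_\Gamma\|=O(1/Z)$. Lemma 2 gives (P2).
- In (P4), the left side is at most $1+O(1/Z)$, and the right side is at least $(\beta+1)\omega=\sigma>1$.
- In (P5), $\partial_2\Gamma\ne0$ forces $v-u\ge Z/2$. The left side is then $O(e^{-Z/2})$, and the right side is at least $(\beta-1)\omega$.

Apply Lemma 1. For large $k$ we have $g(t_k)=(1+a(Z))t_k$, where

$$1+a(Z)=1+\sigma^2\frac{\beta-1}{\beta+1}\le\sigma^2\frac{2\beta}{\beta+1}.$$

By (7), $t_k/t_{k+1}\to1$ and $1/t_{k+1}-1/t_k\to(1+a(Z))^2/(\beta^2-h)$. Hence

$$\lim_{k\to\infty}kt_k\ge\sigma^{-4}\Big(\frac{\beta+1}2\Big)^2\Big(1-\frac h{\beta^2}\Big),$$

which proves the theorem. ∎

## Appendix B. Proof of Theorem 3

Normalize $B=1$. Theorem 1 gives $t_k\le4\beta^2/k$. If $\beta<2$, it also gives $t_k\le\min\{t_0,9/k\}\le t_0^{1-\alpha}(9/k)^\alpha$. So we assume $\beta\ge2$ and put

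$$b_k=\frac2{\beta-1}+\sum_{j<k}\gamma_j .$$

In this variable, Frank-Wolfe satisfies a two-sided inequality of the kind used for MP in [17], [18], with no error term.

**Lemma 3.** *For all $k\le l$,*

$$t_k-g_k(b_l-b_k)\le\langle r_k,r_l\rangle\le g_l\,b_k .$$

*Proof.* We have $x_l=x_k+\theta(s-x_k)$ for some $s$ with $\|s\|_1\le\beta$, where $\theta=1-\prod_{k\le j<l}(1-\gamma_j)\le b_l-b_k$. Hence

$$\langle r_k,r_l\rangle=t_k-\theta\langle r_k,\Phi s-y_k\rangle\ge t_k-(b_l-b_k)g_k .$$

The same decomposition between iterations $0$ and $k$ gives $\|x_k\|_1\le\beta\theta'$ with $\theta'\le\min\{1,b_k-b_0\}$. By (3), $(\beta-1)q_l\le g_l$. Therefore

$$\langle r_k,r_l\rangle\le q_l(1+\beta\theta')\le2q_l+\theta'(\beta-1)q_l\le g_l(b_0+\theta')\le g_lb_k .$$

This proves both inequalities. ∎

*Proof of Theorem 3.* Let $T$ be the piecewise affine function with $T(b_k)=t_k$. By (4), its slope on $(b_k,b_{k+1})$ is $-g_k$. If $b_\infty=\lim b_k$ is finite, set $T=0$ on $[b_\infty,\infty)$. Since $t_k\to0$ and the $g_k$ are bounded, $T$ is Lipschitz and nonincreasing. We claim that for almost every $b>b_0$,

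$$T(b)-(\lambda-1)\,b\,|T'(b)|\le b\,|T'(\lambda b)| . \tag{13}$$

For $b\in(b_k,b_{k+1})$, the left side equals $t_k-g_k(\lambda b-b_k)$. If $\lambda b\in(b_l,b_{l+1})$, Lemma 3 bounds it by $g_lb_k\le b|T'(\lambda b)|$. If $\lambda b>b_\infty$, letting $l\to\infty$ in the first inequality of Lemma 3 shows that it is at most $0$. For $b>b_\infty$, both sides vanish. This proves (13).

Multiply (13) by $pb^{p-1}$ and integrate over $[b_0,X]$. With $S(X)=\int_{b_0}^Xb^p|T'(b)|\,db$, an integration by parts gives

$$X^pT(X)-b_0^pt_0+S(X)-p(\lambda-1)S(X)\le p\lambda^{-p-1}S(\lambda X).$$

By (6), and because $S(\lambda X)-S(X)\le(\lambda X)^pT(X)$,

$$X^pT(X)\le b_0^pt_0+p\lambda^{-p-1}\big(S(\lambda X)-S(X)\big)\le b_0^pt_0+\frac p\lambda X^pT(X).$$

Since $p/\lambda<11/12$, we obtain $b_k^pt_k\le12\,b_0^pt_0$.

Lemma 3 with $l=k$ gives $g_k\ge t_k/b_k$. We also have $\beta b_0\le4$. By (4),

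$$t_k-t_{k+1}\ge\frac{t_k^2}{4\beta^2b_k^2}\ge\frac{t_k^2}{64}\Big(\frac{t_k}{12\,t_0}\Big)^{2\nu}.$$

So $\hat t_k=t_k/t_0$ satisfies $\hat t_k-\hat t_{k+1}\ge c\,t_0\,\hat t_k^{\,1+1/\alpha}$ for an absolute $c>0$. By convexity, $\hat t_k^{\,-1/\alpha}$ grows by at least $ct_0$ per iteration while the residual is nonzero. Hence $t_k\le t_0(ct_0k)^{-\alpha}$. ∎

## Appendix C. Proof of Theorem 4

We start from a function suggested by the two equality cases of Lemma 3. Put $w_1=p\log\lambda$, so that $w_1<0.29$, and define

$$F(w)=\begin{cases}1,&w\le0,\\(1+p)e^w-p\,e^{(1+\nu)w},&0\le w\le w_1,\\p\,e^{-\nu w},&w\ge w_1.\end{cases}$$

**Lemma 4.** *The function $F$ is positive, nonincreasing and $C^1$, and $F''$ is bounded. It satisfies*

$$|F'(w)|\le\min\{1,e^{-\nu w}\},\qquad F(w)\le p\,e^{-\nu w},\qquad F(w)+|F'(w)|\le e^{(1+\nu)w}, \tag{14}$$

*the first two for all $w$ and the last for $w\ge0$. For $\Gamma_*(u,v)=F(v-u)$ we have $I+H_{\Gamma_*}\ge\frac1{50}I$.*

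*Proof.* By (6), both formulas give $F(w_1)=p/\lambda$. The function $F-F'$ equals $e^{(1+\nu)w}$ on $[0,w_1]$ and $(1+p)e^{-\nu w}$ beyond $w_1$. These agree at $w_1$ because $\lambda^{p+2}=1+p$.

On $[0,w_1]$, the function $-F'=(1+p)e^w(e^{\nu w}-1)$ increases from $0$ to $e^{-\nu w_1}$. This gives the regularity and the first and third inequalities. The second follows by integrating the first.

Let $R(z)=e^{-|z|/2}F(|z|)$ and $Q=F'-F''$, and let $\delta$ be the Dirac mass at $0$. In the sense of distributions,

$$\tfrac14R-R''=\delta+e^{-|z|/2}Q(|z|),\qquad(\nu+\tfrac12)^2R-R''=\delta+(1+\nu)^2e^{|z|/2}\mathbf 1_{|z|<w_1}.$$

By the first identity, $I+H_{\Gamma_*}$ is the Fourier multiplier $(\frac14+\xi^2)\hat R(\xi)$. By the second, this multiplier equals

$$\frac{\frac14+\xi^2}{(\nu+\frac12)^2+\xi^2}\Big(1+2(1+\nu)^2\int_0^{w_1}e^{z/2}\cos(\xi z)\,dz\Big).$$

We have $(\sin x)/x\ge-1/\pi$ for all $x$, and $e^{z/2}-1\le0.6z$ on $[0,0.29]$. So the integral is at least $-w_1/\pi-0.3w_1^2>-0.118$. As $\nu<0.87$, we have $2(1+\nu)^2<7$, and the parenthesis exceeds $1/6$. The fraction exceeds $1/8$. ∎

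*Proof of Theorem 4.* The function $\Gamma_*$ leaves no room for the strict inequalities of a profile. We perturb it by a margin whose integral is bounded independently of $\beta$, so that only a constant factor is lost.

Let $\varepsilon_0\le1/100$ be an absolute constant, fixed below, and put $M=10/\varepsilon_0$.

**The profile.** If $3(\beta-1)\le M$, take $\Gamma\equiv1$, $a\equiv3(\beta-1)$ and $Z=\zeta=L=1$. Conditions (P1)–(P5) are then immediate, with $H_\Gamma=0$.

Otherwise, define $Z>0$ by $3(\beta-1)e^{-\nu Z}=M$. For real $u\le v$, put

$$\varepsilon(u)=\varepsilon_0\Big(\operatorname{sech}\frac u2+\operatorname{sech}\frac{Z-u}2\Big),\qquad\phi(u)=u-2\int_0^u\varepsilon,\qquad w=\phi(v)-\phi(u)-\varepsilon(u).$$

The profile is

$$\Gamma(u,v)=F(w),\qquad a(u)=3(\beta-1)e^{-\nu\phi(u)},\qquad\zeta=\frac{\varepsilon_0}{10},\qquad L=\max\{1,\sup|F''|\}.$$

We have $0<\varepsilon\le2\varepsilon_0$, $|\varepsilon'|\le\varepsilon/2$ and $\int_{\mathbb R}\varepsilon=4\pi\varepsilon_0$. On $[0,Z]$ we also have

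$$\varepsilon(u)\ge\varepsilon_0\max\{e^{-u/2},e^{-(Z-u)/2}\},\qquad u-8\pi\varepsilon_0\le\phi(u)\le u.$$

In particular $a(u)\ge Me^{(Z-u)/2}$, since $\nu>1/2$. For $0\le u\le v\le Z$, it follows that

$$\frac1{a(u)}\le\frac{\varepsilon(u)}{10},\qquad\kappa(v)\le\kappa(u)\le1+\frac{\varepsilon(u)}{10},\qquad a(u)\le6(\beta-1)e^{-\nu u}. \tag{15}$$

In the following checks, $\varepsilon$ stands for $\varepsilon(u)$. Note that $a(v)=a(u)e^{-\nu(w+\varepsilon)}$ and $v-u\ge w+\varepsilon$.

*(P1).* If $v-u\le\zeta e^{-u}$, then $v-u\le\varepsilon$, so $w\le0$ and $\Gamma=1$. The other claims follow from

$$\partial_1\Gamma=|F'(w)|\,(1-2\varepsilon+\varepsilon'(u)),\qquad\partial_2\Gamma=-|F'(w)|\,(1-2\varepsilon(v)).$$

*(P3).* We have $a'/a=-\nu\phi'\in[-1,0]$ and $a(0)=3(\beta-1)$. By (14), $\Gamma(0,v)\le p\,e^{\nu\varepsilon(0)}e^{-\nu\phi(v)}<3e^{-\nu\phi(v)}$.

*(P4).* By (14) and (15), the left side divided by $a(v)$ is at most

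$$e^{\nu\varepsilon}\Big[\frac{p\varepsilon}{10}+\Big(1+\frac\varepsilon{10}\Big)^2\Big(1-\frac{3\varepsilon}2\Big)\Big]\le e^\varepsilon(1-\varepsilon)<1 .$$

*(P5).* Here $w>0$. By (14) and (15), the left side divided by $a(u)$ is at most

$$\Big(1+\frac\varepsilon{10}\Big)e^{-w-\varepsilon}\Big[e^{-\nu w}\big(F(w)+|F'(w)|\big)+\frac\varepsilon{10}\Big]\le\Big(1+\frac\varepsilon{10}\Big)^2e^{-\varepsilon}<1 .$$

*(P2).* Almost everywhere on $\{u\le v\}\subset\mathbb R^2$,

$$\partial_2\partial_1\Gamma-\partial_1\Gamma=(\phi'(u)+\varepsilon'(u))\big(F'(w)-\phi'(v)F''(w)\big).$$

Put $z=v-u$, so that $|w-z|\le4\varepsilon_0(1+z)$. The expression above differs from $Q(z)$ by at most

$$\Omega(z)=C\varepsilon_0+\sup_{|w'-z|\le4\varepsilon_0(1+z)}|Q(w')-Q(z)|,$$

where $C$ is absolute. By Young's inequality,

$$\|H_\Gamma-H_{\Gamma_*}\|\le2\int_0^\infty e^{-z/2}\,\Omega(z)\,dz .$$

The right side does not depend on $Z$. The function $Q$ is bounded, and it is continuous except at $0$ and $w_1$. By dominated convergence, the right side tends to $0$ with $\varepsilon_0$. We fix $\varepsilon_0$ so that it is at most $1/100$. Lemmas 4 and 2 then give (P2).

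**The rate.** Apply Lemma 1. From now on, $c$ and $C$ denote positive absolute constants. We claim that

$$g(t)\le C\,t\,\big(1+\beta(t/h)^\nu\big)\qquad(0<t\le h). \tag{16}$$

If $3(\beta-1)\le M$, this follows from $g(t)\le3\beta t$. Otherwise $\beta\ge2$, so $\eta\ge ch$. For $t\ge\eta$ we again use $g(t)\le3\beta t$. For $t\le\eta$, (15) gives $a(z(t))\le\max\{6\beta(t/\eta)^\nu,2M\}$. This proves (16). By (7),

$$t_j-t_{j+1}\le C\,t_j^2\big(\beta^{-2}+(t_j/h)^{2\nu}\big). \tag{17}$$

Fix $k\ge m$. If $t_k\ge h/4$, the stated bound holds. Otherwise, let $j\ge1$ be the first index with $t_j\le4t_k$. Then $t_j\ge t_{j-1}/2>2t_k$. Summing (17) from $j$ to $k-1$ gives

$$t_k\le t_j-t_k\le C\,k\,t_k^2\big(\beta^{-2}+(t_k/h)^{2\nu}\big).$$

So either $t_k\ge c\beta^2/k$, or $(t_k/h)^{1+2\nu}\ge c/(kh)$. Since $1+2\nu=1/\alpha$ and $1/h\ge m$, the second alternative gives $t_k\ge c\,h\,(m/k)^\alpha$. ∎
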